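\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\KL}[2]{\mathrm{KL}(#1|#2)}
\newcommand{\brho}{\bar\rho}
\newcommand{\Wone}{\mathrm{W}_1}
\newcommand{\West}{\widehat{\mathrm{W}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Unconditional Convergence Rates\\ for Iterative Bregman Projections}
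\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program with split constraints can be approximated by adding an entropy term of weight $\gamma$ and running cyclic Kullback--Leibler (KL) projections. For two blocks, Peyr\'e proved that the dual gap after $k$ sweeps is $O(1/(\gamma k))$, assuming bounds on the primal and dual iterates. We prove that the gap is $O(\gamma/k)$ after a transient of $O(1/\gamma)$ sweeps, for any nonnegative cost and any number of blocks, with no assumption on the iterates. Both orders are optimal. For nondegenerate constraints, the transient is followed by linear convergence at a rate independent of $\gamma$. The unregularized value is therefore reached to accuracy $\epsilon$ in $O(1/\epsilon)$ sweeps, down from $O(1/\epsilon^2)$. The main tool is an error bound for KL projections that is uniform in the cost and in $\gamma$. Its constants are two explicit condition numbers of the constraints. We show that some dependence on conditioning is unavoidable, and that one scalar rescaling per sweep yields an $O(1/(\gamma k))$ rate without it, up to an exponentially decaying term. For the flow-Sinkhorn algorithm on a graph with $p$ arcs and diameter $D$, we replace the known $\epsilon^{-4}$ complexity by $O(D^4\log(p)/\epsilon^2)$ sweeps and prove a matching lower bound.
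\end{abstract}

\section{Introduction}

Sinkhorn's algorithm~\citep{cuturi} and its many relatives~\citep{benamou} solve a regularized linear program by enforcing groups of constraints one after the other. To approximate the original program one needs a small regularization $\gamma$, so a useful convergence bound has to track $\gamma$ as well as the number $k$ of sweeps. \citet{peyre} gave such a bound for general two-block programs, conditional on estimates along the trajectory. This paper determines the optimal dependence on $\gamma$ and $k$ and removes the conditions.

\paragraph{Entropic linear programs with split constraints.}
Let $A=(A_1;\dots;A_B)\in\RR^{m\times d}$ be a nonzero matrix with $B$ blocks of rows, and split $b=(b_1;\dots;b_B)$ accordingly. Put $\Cc_j\eqdef\{x\in\RR^d_+:A_jx=b_j\}$. As in~\citet{peyre}, we assume throughout that $\Cc\eqdef\bigcap_j\Cc_j$ contains a vector with positive entries. Given a cost $C\in\RR^d$ and a reference $z\in\RR^d_{++}$, consider
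\begin{equation}\label{eq:primal}\tag{$\mathcal P_\gamma$}
F_\gamma^\star\eqdef\min_{x\in\Cc}J_\gamma(x),\qquad
J_\gamma(x)\eqdef\dotp{C}{x}+\gamma\,\KL{x}{z},
\end{equation}
where $\KL{x}{z}\eqdef\sum_i(x_i\log(x_i/z_i)-x_i+z_i)$. The case $\gamma=0$ is the linear program. For $\gamma>0$ the minimizer is denoted $x_\gamma$. We write $a\eqdef\norm{A}_{1\to1}$ for the largest $\ell^1$ norm of a column of $A$, and $\Delta_k$ for the dual gap after $k$ sweeps of KL projections.

\paragraph{Rates for iterative Bregman projections.}
The method goes back to \citet{bregman} and \citet{csiszar}. On a fixed instance it converges linearly~\citep{luotseng,eckstein}, but the rate can be exponentially slow in $1/\gamma$. The general result closest to ours is Theorem~3.1 of~\citet{peyre}. It states that, for $B=2$,
\begin{equation}\label{eq:old}
\Delta_k\le\frac{8\,a^2X_\gamma U_\gamma^2}{\gamma k},
\end{equation}
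if all primal iterates have mass at most $X_\gamma$ and all dual iterates are bounded by $U_\gamma$ in a quotient of the sup norm. When both bounds are uniform in $\gamma$, this gives accuracy $\epsilon$ in $O(1/\epsilon^2)$ sweeps. That paper obtains $U_\gamma$ for splits whose sweep map is non-expansive, and its general estimate of $X_\gamma$ grows like $1/\gamma$. \citet{podlipnova} treat entropic linear programs with a different, accelerated randomized method, whose guarantee involves the Euclidean norm of a dual solution.

\paragraph{The case of Sinkhorn's algorithm.}
For optimal transport, bounds polynomial in $1/\gamma$ appear in \citet{altschuler} and \citet{dvurechensky}. We use the scheme of the latter, which compares both the gap and the gain of a step with the residual. Three later results are close to ours. For integer marginals, \citet{chen} use that a small residual forces a gap of order $\gamma$, up to logarithms, to design a cooling schedule. \citet{wangcold} describes the limit of the iterates as $\gamma\to0$, deduces that $O(1/\gamma)$ iterations give a gap $\widetilde O(\gamma)$, and shows that this order of iterations is needed. \citet{wangsharp} proves a sharp $O(1/k)$ rate for kernels with zeros, through a local error bound whose constant is of order $1/\gamma$; the resulting gap estimate scales as $1/(\gamma k)$. All three rely on the structure of two-marginal transport. To our knowledge, a rate $O(\gamma/k)$ after $O(1/\gamma)$ iterations was not known even there.

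\paragraph{Transport on graphs.}
\citet{peyre} also introduced flow-Sinkhorn, which approximates the Wasserstein-1 distance on a graph with $p$ arcs at a cost of $O(p)$ per sweep. The bound stated there is $O(p\,\mathrm{diameter}^3/\epsilon^4)$ operations up to logarithms, under a condition relating $p$ and $\epsilon$. Minimum-cost flow has asymptotically faster solvers~\citep{maxflow}. The question we address is the true complexity of this simple local iteration.

\paragraph{Contributions.}
Our main result is Theorem~\ref{thm:main}. For the unmodified algorithm, any split and any fixed cost $C\ge0$, it gives
\[
\Delta_k=O(\gamma/k)\qquad\text{for all }k\ge 2k_0,\qquad k_0=O(1/\gamma).
\]
This gains a factor $\gamma^2$ over~\eqref{eq:old} and needs neither of its hypotheses. Theorem~\ref{thm:runtime} deduces the complexity $O(1/\epsilon)$, and Proposition~\ref{prop:sharp} shows that the orders $\gamma/k$ and $1/\gamma$ are attained.

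The constants involve two condition numbers of $(A,b)$ that are absent from~\eqref{eq:old}. They are polynomial for network problems with polynomially bounded denominators, but they can be very large in general, and \eqref{eq:old} may then be smaller for moderate $k$. Theorem~\ref{thm:free} covers this regime. It keeps the form of~\eqref{eq:old} without the primal hypothesis, and a scalar rescaling step removes the dual hypothesis too. Finally, Theorems~\ref{thm:flow} and~\ref{thm:flowlower} determine the worst-case number of flow-Sinkhorn sweeps up to an absolute constant.

\section{Iterative KL Projections}\label{sec:setup}

This section fixes the notation and recalls the standard identities that we use.

\paragraph{Dual problem.}
For $\gamma>0$ and $u\in\RR^m$, let
\[
x(u)_i\eqdef z_i\exp\Bigl(\frac{(A^\top u)_i-C_i}{\gamma}\Bigr),\qquad
F_\gamma(u)\eqdef\dotp{b}{u}+\gamma\norm{z}_1-\gamma\norm{x(u)}_1 .
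\]
The function $F_\gamma$ is concave, with gradient $b-Ax(u)$. It attains its maximum $F_\gamma^\star$, and every maximizer $u_\gamma$ satisfies $x(u_\gamma)=x_\gamma$ \citep[Proposition~2.1]{peyre}. Expanding the divergence gives, for all $y\in\RR^d_+$,
\begin{equation}\label{eq:identity}
J_\gamma(y)=F_\gamma(u)+\gamma\,\KL{y}{x(u)}+\dotp{u}{Ay-b}.
\end{equation}
Minimizing over $y\in\Cc$ expresses the dual gap as a divergence from the feasible set:
\begin{equation}\label{eq:gap}
F_\gamma^\star-F_\gamma(u)=\gamma\,\KL{x_\gamma}{x(u)}=\gamma\min_{y\in\Cc}\KL{y}{x(u)} .
\end{equation}

\paragraph{Plain and rescaled sweeps.}
We start from $u^{(0)}=0$. A \emph{plain sweep} produces $u^{(k+1)}$ from $u^{(k)}$ by maximizing $F_\gamma$ over the blocks $u_1,\dots,u_B$ in turn. In primal terms, it applies the KL projections onto $\Cc_1,\dots,\Cc_B$. If $u'$ results from $u$ by one block maximization, then $\dotp{u'-u}{Ax(u')-b}=0$. Applying~\eqref{eq:identity} with $y=x(u')$ at both $u$ and $u'$ therefore gives
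\begin{equation}\label{eq:gain}
F_\gamma(u')-F_\gamma(u)=\gamma\,\KL{x(u')}{x(u)} .
\end{equation}
A \emph{rescaled sweep} performs a plain sweep and then replaces its output $u$ by $tu$, where $t\in[0,1]$ maximizes $F_\gamma(tu)$. We borrow this one-dimensional step from the rescaled greedy algorithm of~\citet{gao}. Unless a statement specifies the type of sweep, it holds for both. We write
\[
x^{(k)}\eqdef x(u^{(k)}),\qquad r^{(k)}\eqdef Ax^{(k)}-b,\qquad R_k\eqdef\norm{r^{(k)}}_1,\qquad \Delta_k\eqdef F_\gamma^\star-F_\gamma(u^{(k)}).
\]
The sequence $\Delta_k$ is nonincreasing. By concavity, every maximizer $u_\gamma$ satisfies
\begin{equation}\label{eq:concave}
\Delta_k\le\dotp{r^{(k)}}{u^{(k)}-u_\gamma}.
\end{equation}

\section{Dual convergence}\label{sec:main}

Our rate is governed by two numbers attached to the system $Ax=b$. They do not depend on $C$, $z$, $\gamma$ or the split.

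\begin{definition}[Conditioning and margin]\label{def:constants}
Call $S\subset\{1,\dots,d\}$ \emph{independent} if the columns of $A$ indexed by $S$ are linearly independent; the empty set is independent. Let $K_S\eqdef\{Ay:y\ge0,\ \supp y\subset S\}$, and define
\begin{align*}
\chi&\eqdef\max\bigl\{\norm{v}_1/\norm{Av}_1:\ v\ne0,\ \supp v\text{ independent}\bigr\},\\
\rho&\eqdef\min\bigl\{\dist_{\ell^1}(b,K_S):\ S\text{ independent},\ b\notin K_S\bigr\},
\end{align*}
with $\min\varnothing=+\infty$. The system is \emph{nondegenerate} if every independent $S$ with $b\in K_S$ has $\rank A$ elements.
\end{definition}

One always has $1/a\le\chi<\infty$. One also has $\rho>0$, even for degenerate systems, because there are finitely many cones $K_S$ and each is closed. Nondegeneracy has its usual meaning from linear programming and holds for almost every $b$ in the range of $A$.

\begin{theorem}[Unconditional dual rate]\label{thm:main}
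Let $X\ge\norm{x_\gamma}_1$ and set
\[
L\eqdef8Ba^2X,\qquad \brho\eqdef\min\{\rho,X/\chi\},\qquad
k_0\eqdef\Bigl\lceil\frac{4L\Delta_0}{\gamma\,\brho^{\,2}}\Bigr\rceil .
\]
Then $\Delta_{k_0}\le\gamma X/2$, and for every $k>k_0$,
\begin{equation}\label{eq:main}
0\le\Delta_k\le\frac{L\chi^2\,\gamma}{k-k_0}.
\end{equation}
If the system is nondegenerate, then also
$\displaystyle\Delta_k\le\frac{\gamma X}{2}\Bigl(1-\frac{\brho}{2L\chi}\Bigr)^{k-k_0}$ for $k\ge k_0$.
\end{theorem}

The constants hide no dependence on $\gamma$. Suppose $C\ge0$, let $x_0^\star$ solve the linear program, and put $H\eqdef\KL{x_0^\star}{z}$. Lemma~\ref{lem:bias} shows that $X=H+2\norm{z}_1$ is admissible for every $\gamma$ and that $\Delta_0\le F_0^\star+\gamma H$. Hence $k_0=O(1/\gamma)$ for $\gamma\le1$. Since $\Delta_k\le 2k_0\Delta_0/k$ for $1\le k\le2k_0$, the theorem also shows that a bound of order $1/(\gamma k)$ holds at all times and for every split.

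\paragraph{Proof sketch.}
The mass of $x^{(k)}$ exceeds that of $x_\gamma$ by at most $\chi R_k$. It follows that a sweep lowers $\Delta_k/\gamma$ by at least $\min\{R_k,\brho/2\}^2/L$, so the residual drops to $\brho/2$ within $k_0$ sweeps. Below that threshold, the error bound of Section~\ref{sec:helpers} gives $\Delta_k\le\gamma\chi R_k$. The argument behind~\eqref{eq:old} uses $\Delta_k\le2U_\gamma R_k$ at this point. Replacing $2U_\gamma$ by $\gamma\chi$ accounts for the factor $\gamma^2$. Appendix~\ref{app:rates} contains the full proof.

\paragraph{A rate without condition numbers.}
When $\rho$ is tiny, one wants a bound that involves only norms. We write $\log_+\eqdef\max\{\log,0\}$.

\begin{theorem}[Dual rate from norms alone]\label{thm:free}
Let $X\ge\norm{x_\gamma}_1$ and $U\ge\gamma/a$. Assume one of the following.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=1pt,topsep=3pt]
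\item The sweeps are plain, and every $u^{(k)}$ is within $\ell^\infty$ distance $U$ of a maximizer of $F_\gamma$.
\item The sweeps are rescaled, and some maximizer satisfies $\norm{u_\gamma}_\infty\le U$.
\end{enumerate}
Then, with $T\eqdef24Ba^2U^2/\gamma^2$, for every $k\ge1$,
\begin{equation}\label{eq:free}
\Delta_k\le\max\Bigl\{\frac{24\,Ba^2XU^2}{\gamma k},\ \Delta_0\,e^{-k/T}\Bigr\}.
\end{equation}
The second entry can be omitted if $X$ also bounds every $\norm{x^{(k)}}_1$. Moreover, under \textnormal{(a)} or \textnormal{(b)}, Theorem~\ref{thm:main} remains true with $k_0$ replaced by
\[
k_1\eqdef\Bigl\lceil\frac{LU}{\gamma\brho}\Bigl(3+\log_+\frac{2\Delta_0}{U\brho}\Bigr)\Bigr\rceil .
\]
\end{theorem}

In case (b), both $X$ and $U$ refer to the solution alone. No property of the sweep map has to be checked.

\paragraph{Proof sketch.}
Rescaling enforces $\dotp{r^{(k)}}{u^{(k)}}\le0$, which eliminates $u^{(k)}$ from~\eqref{eq:concave}. Thus $\Delta_k\le UR_k$ in both cases. The mass of $x^{(k)}$ is at most $2X+2\Delta_k/\gamma$. The gap therefore decays geometrically while it exceeds $\gamma X$, and like $1/k$ afterwards. The details are in Appendix~\ref{app:rates}.

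\paragraph{Complexity of approximating the linear program.}
At the end of the transient, the gap is already of order $\gamma$, which is the order of the regularization bias.

\begin{theorem}[Accuracy versus number of sweeps]\label{thm:runtime}
Let $C\ge0$, let $x_0^\star$ solve the linear program, and let $X\ge\KL{x_0^\star}{z}+2\norm{z}_1$. For $\epsilon>0$, take $\gamma=\epsilon/X$. Then $|F_\gamma(u^{(k)})-F_0^\star|\le\epsilon$ for every
\[
k\ge\frac{32\,Ba^2X^2}{\brho^{\,2}}\Bigl(1+\frac{F_0^\star}{\epsilon}\Bigr).
\]
Under the assumptions of Theorem~\ref{thm:free}, the same holds for every $k\ge24\,Ba^2X^2U^2\epsilon^{-2}\log(e+F_0^\star/\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:runtime}.

\paragraph{Sharpness.}
Three examples, treated in Appendix~\ref{app:examples}, delimit these results.

\begin{proposition}[Lower bounds for plain sweeps]\label{prop:sharp}
The following hold with $B=2$ and $C\ge0$.
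\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt,topsep=3pt]
\item For some fixed $(A,b,C,z)$ and all $\gamma>0$, one has $\Delta_k\ge\gamma/(9k)$ whenever $1\le k\le e^{1/(2\gamma)}/12$.
\item For some fixed $(A,b,C,z)$ and all $\gamma>0$, one has $\Delta_k\ge1-\gamma$ whenever $k\le2/\gamma$.
\item For each $\theta\in(0,1/4]$ there is an instance with $d=3$, $a=2$, $\gamma=1$, $\norm{x_\gamma}_1\le3$, $\norm{u_\gamma}_\infty\le2$ and $\Delta_0\le4$, such that $\Delta_k\ge0.09$ whenever $k\le1/(4\theta)$.
\end{enumerate}
\end{proposition}

By (i) and (ii), neither the order $\gamma/k$ nor the order of the transient can be improved. By (iii), plain sweeps admit no rate depending only on the quantities listed there. An unconditional theorem for them must involve a further parameter such as $\chi$ or $\rho$, and case (b) of Theorem~\ref{thm:free} is false without the rescaling.

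\section{Primal and Dual Error Bounds}\label{sec:helpers}

The theorems above rest on inequalities that control the mass and the gap by the residual. The first two are properties of the feasible set and make no reference to the algorithm. All results of this section are proved in Appendix~\ref{app:helpers}.

\paragraph{Bounding the dual gap by the residual.}
The next statement is the key step. It is an analogue of the error bound of \citet{hoffman} for the KL divergence, and it needs no lower bound on the entries of $x$.

\begin{proposition}[Uniform KL error bound]\label{prop:error}
Let $\brho$ be any real number with $0<\brho\le\rho$. Let $x\in\RR^d_{++}$ and suppose that $R\eqdef\norm{Ax-b}_1\le\brho/2$. Then
\[
\min_{y\in\Cc}\KL{y}{x}\le\min\{\chi R,\ \norm{x}_1\}.
\]
If the system is nondegenerate, the left side is also at most $2\chi R^2/\brho$.
\end{proposition}

\paragraph{Proof sketch.}
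A feasible point close to $x$ in $\ell^1$ is not enough, since it may put mass where $x$ is as small as $e^{-1/\gamma}$. We construct one that is also at most $2x$ entrywise. Write $x$ as an average of vertices of $\{x'\ge0:Ax'=Ax\}$ plus a recession direction. Then move each vertex, within its support, until the right-hand side equals $b$. The margin $\rho$ prevents any coordinate from more than doubling during this motion.

\paragraph{Bounding the primal iterates by the residual.}
The second inequality holds for residuals of any size. It is a nonlinear version of the weight-independent bounds for least squares due to \citet{stewart} and \citet{todd}, and rests on the same sign argument.

\begin{proposition}[Primal bound]\label{prop:mass}
For every $u\in\RR^m$, $\ \norm{x(u)-x_\gamma}_1\le\chi\norm{Ax(u)-b}_1$.
\end{proposition}

\paragraph{Reaching a small residual.}
When a dual radius is known, the following estimate bounds the time needed to enter the range of Proposition~\ref{prop:error}. For a bounded mass, it reduces to the estimate of~\citet{dvurechensky} for Sinkhorn's algorithm, up to constants and the logarithmic term.

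\begin{proposition}[Hitting time]\label{prop:hit}
Let $M,U,s>0$ and $\lambda\ge1/a$. Suppose that $\norm{x^{(k)}}_1\le M+\lambda R_k$ and $\Delta_k\le UR_k$ for all $k$. Then $R_k\le s$ for some
\[
k\le\frac{8Ba^2U}{\gamma}\Bigl(\frac Ms+\lambda+\lambda\log_+\frac{\Delta_0}{Us}\Bigr).
\]
\end{proposition}

\paragraph{Size of the constants.}
For integer data, Cramer's rule controls both condition numbers.

\begin{proposition}[Integer data]\label{prop:integer}
Suppose that $A$ is an integer matrix whose square submatrices have determinants at most $\Theta$ in absolute value, and that $Nb$ is an integer vector for some integer $N\ge1$. Then $\chi\le\Theta\rank A$ and $\rho\ge1/(N\Theta)$.
\end{proposition}

For example, take optimal transport between two probability vectors of size $n$ whose entries are positive multiples of $1/N$. Then $\Theta=1$, $a=B=2$, $X=1$ and $N\ge n$. Whatever the cost, Sinkhorn's algorithm satisfies
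\[
\Delta_k\le\frac{256\,n^2\gamma}{k-k_0}\quad\text{for }k>k_0,\qquad k_0\le\bigl\lceil1024\,N^2\Delta_0/\gamma\bigr\rceil .
\]
In this setting, $\rho$ plays the role of the smallest nonzero difference between partial sums of the two marginals, a quantity that also appears in~\citet{wangsharp}.

\section{Flow-Sinkhorn for \texorpdfstring{$\Wone$}{W1} on graphs}\label{sec:flow}

We now apply these tools to the algorithm of~\citet[Section~5]{peyre}. All sweeps in this section are plain.

\paragraph{The splitting.}
Consider a connected graph without loops and with at least two vertices. Its arc set $E$ contains both orientations of each edge, and $p\eqdef|E|$. The lengths are normalized so that $W_{ij}=W_{ji}\ge1$, and $D$ is the diameter of the shortest-path metric. Let $\Wone$ be the Wasserstein-1 distance between probability vectors $\mu$ and $\nu$, and put $q\eqdef\mu-\nu$. The variable is a pair $x=(f,g)\in\RR_+^E\times\RR_+^E$, with cost $C=(W,W)$ and constraints
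\[
\Cc_1:\ \sum_jf_{ij}-\sum_jg_{ji}=q_i\ \text{ for every vertex }i,\qquad\qquad \Cc_2:\ f-g=0 .
\]
We use the reference $z=\ones/p$. By the flow formulation of $\Wone$, and because the flow is counted twice, $F_0^\star=2\Wone$. The output after $k$ sweeps is thus $\West_k\eqdef F_\gamma(u^{(k)})/2$.

\paragraph{Convergence analysis.}
Let $N$ be a positive integer such that $Nq$ is an integer vector. The choice $N=\infty$ is always allowed.

\begin{theorem}[Flow-Sinkhorn complexity]\label{thm:flow}
Let $0<\epsilon\le D$ and $\gamma=\epsilon/(4D\log(1+p))$. Then $|\West_k-\Wone|\le\epsilon$ for every
\[
k\ge8000\,\frac{D^3\log(1+p)}{\epsilon}\,\min\Bigl\{N,\frac D\epsilon\Bigr\}.
\]
Each sweep takes $O(p)$ arithmetic operations.
\end{theorem}

\paragraph{Proof sketch.}
As in~\citet{peyre}, monotonicity of the sweep confines the dual iterates, here to a ball of radius $O(D)$. Identity~\eqref{eq:identity} then bounds the mass by $3D+4DR_k$, with no factor $1/\gamma$. We apply Proposition~\ref{prop:hit} with threshold $\epsilon/(2D)$ or $1/(2N)$, whichever is larger, and use Proposition~\ref{prop:error} in the second case. See Appendix~\ref{app:flow}.

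\begin{theorem}[Matching lower bound]\label{thm:flowlower}
Let $\ell\ge2$ be an integer, let $N\ge4$ be even, and let $0<\epsilon\le\ell/32$. On the path with $4\ell$ edges of length one, there are probability vectors $\mu,\nu$ with entries in $\frac1N\mathbb Z$ that have the following property. For any $\gamma>0$ and any integer $k_\epsilon\ge0$, if $|\West_k-\Wone|\le\epsilon$ for all $k\ge k_\epsilon$, then
\[
k_\epsilon\ge\frac{\ell^3\log\ell}{8\epsilon}\,\min\Bigl\{N,\frac{\ell}{8\epsilon}\Bigr\}.
\]
\end{theorem}

Here $D=4\ell$ and $p=8\ell$, so the two theorems agree up to an absolute constant, including the logarithm. For unrestricted masses the worst case is $\Theta(D^4\log(p)/\epsilon^2)$ sweeps. The third power of the diameter in~\citet[Theorem~5.1]{peyre} is obtained by taking $\gamma\asymp\epsilon$ without tracking the diameter in that relation. In our normalization the fourth power is necessary.

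\paragraph{Proof sketch.}
Two long segments each carry a flow $1/2$. They are joined by a long bridge that must carry a small flow $\eta$. The potential of a segment has to shift by an amount of order $\ell$ before the bridge is used. A comparison argument shows that it shifts by only $O(\gamma\eta/\ell)$ per sweep, while the bias forces $\gamma\le\epsilon/(\ell\log\ell)$. See Appendix~\ref{app:flow}.

\section*{Conclusion}

On a fixed linear program with nonnegative cost, a small regularization slows cyclic KL projections only through a transient of length $O(1/\gamma)$. After it, the normalized gap $\Delta_k/\gamma$ obeys a rate that does not depend on $\gamma$. This follows from the geometry of the feasible set and holds for every split. We leave open whether plain sweeps always satisfy a bound of order $1/(\gamma k)$ whose constant may depend on $A$ but is uniform in the margin $\rho$. Theorem~\ref{thm:free} gives such uniformity for rescaled sweeps.

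\appendix

\section{Proofs of the dual rates}\label{app:rates}

We first bound the gain of a sweep. The projections need not preserve mass, so we use the Hellinger distance in place of Pinsker's inequality.

\begin{lemma}[Ascent per sweep]\label{lem:ascent}
For every $k\ge0$,
\[
\Delta_k-\Delta_{k+1}\ge\frac{\gamma R_k^2}{4Ba^2\bigl(\norm{x^{(k)}}_1+R_k/a\bigr)} .
\]
\end{lemma}

\begin{proof}
Rescaling cannot decrease $F_\gamma$, so it suffices to treat a plain sweep. Let $y^0\eqdef x^{(k)}$, let $y^j\in\Cc_j$ be the successive projections, and put $M\eqdef\norm{y^0}_1$. Set $h_j\eqdef\norm{\sqrt{y^j}-\sqrt{y^{j-1}}}_2$ and $\sigma_j\eqdef h_1+\dots+h_j$, with $\sigma_0=0$.

From $\log(s/t)\ge2(1-\sqrt{t/s})$ we get $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. By~\eqref{eq:gain} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hell}
\Delta_k-\Delta_{k+1}\ge\gamma\sum_jh_j^2\ge\gamma\sigma_B^2/B .
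\end{equation}
Since $\norm{\sqrt{y^j}}_2\le\sqrt M+\sigma_j$, the Cauchy--Schwarz inequality also gives
\[
\norm{y^j-y^{j-1}}_1\le h_j\bigl(2\sqrt M+\sigma_j+\sigma_{j-1}\bigr)=(\sqrt M+\sigma_j)^2-(\sqrt M+\sigma_{j-1})^2 .
\]
Let $w\eqdef\sum_j|y^j-y^{j-1}|$, with absolute values taken entrywise. The $j$th block of $r^{(k)}$ is $A_j(y^0-y^j)$, so $|r^{(k)}|\le|A|w$. Hence $R_k\le a\norm{w}_1\le a((\sqrt M+\sigma_B)^2-M)$, and
\[
\sigma_B\ge\sqrt{M+R_k/a}-\sqrt M\ge\frac{R_k/a}{2\sqrt{M+R_k/a}} .
\]
Substituting this into~\eqref{eq:hell} proves the lemma.
\end{proof}

In the next two proofs we put $\delta_k\eqdef\Delta_k/\gamma$. Once the gap vanishes there is nothing to prove, so we may divide by $\delta_k$. We also use that $s\mapsto s^2/(\alpha+\beta s)$ is increasing on $\RR_+$ for $\alpha,\beta>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:mass} gives $\norm{x^{(k)}}_1\le X+\chi R_k$. Since $1/a\le\chi$ and $\chi\brho\le X$, Lemma~\ref{lem:ascent} yields
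\begin{equation}\label{eq:decrease}
\delta_k-\delta_{k+1}\ge\frac{R_k^2}{4Ba^2(X+2\chi R_k)}\ge\frac{s_k^2}{L},\qquad s_k\eqdef\min\{R_k,\brho/2\}.
\end{equation}
If $R_k>\brho/2$ for all $k\le k_0$, then $\delta_{k_0+1}\le\delta_0-(k_0+1)\brho^{\,2}/(4L)<0$, which is impossible. Therefore
\begin{equation}\label{eq:entry}
R_j\le\brho/2\quad\text{for some }j\le k_0 .
\end{equation}
The rest of the proof uses no other property of $k_0$.

By~\eqref{eq:gap} and Proposition~\ref{prop:error}, $\delta_j\le\chi\brho/2$. By monotonicity, $\delta_k\le\chi\brho/2\le X/2$ for all $k\ge k_0$. For these $k$ we claim that
\begin{equation}\label{eq:loj}
\delta_k\le\chi s_k,\qquad\text{and}\qquad \delta_k\le2\chi s_k^2/\brho\quad\text{in the nondegenerate case.}
\end{equation}
If $R_k\le\brho/2$, this is Proposition~\ref{prop:error}. Otherwise both right sides equal $\chi\brho/2$, which we have just shown to bound $\delta_k$.

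Combining~\eqref{eq:decrease} and~\eqref{eq:loj} gives $\delta_k-\delta_{k+1}\ge\delta_k^2/(L\chi^2)$. Hence $1/\delta_{k+1}-1/\delta_k\ge1/(L\chi^2)$, and summing from $k_0$ proves~\eqref{eq:main}. In the nondegenerate case the same combination gives $\delta_k-\delta_{k+1}\ge\brho\,\delta_k/(2L\chi)$, which is the linear rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We first show that $\Delta_k\le UR_k$ for all $k$. In case (a) this follows from~\eqref{eq:concave}. In case (b), let $k\ge1$ and write $u^{(k)}=tu$, where $t$ maximizes $\varphi(t)\eqdef F_\gamma(tu)$ on $[0,1]$. Either $t=0$ or $\varphi'(t)\ge0$, so $\dotp{r^{(k)}}{u^{(k)}}=-t\varphi'(t)\le0$. This also holds for $u^{(0)}=0$. Thus~\eqref{eq:concave} gives $\Delta_k\le-\dotp{r^{(k)}}{u_\gamma}\le UR_k$.

Next, expanding $\KL{x_\gamma}{x^{(k)}/2}\ge0$ and using~\eqref{eq:gap} gives
\[
\norm{x^{(k)}}_1\le2\delta_k+2\log2\,\norm{x_\gamma}_1\le2\delta_k+2X .
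\]
(The same scalar inequality underlies the curvature bound of~\citealp[Theorem~3.1]{podlipnova}.) Insert this bound and $R_k\ge\gamma\delta_k/U$ into Lemma~\ref{lem:ascent}. Since $\gamma/(aU)\le1$,
\[
\delta_k-\delta_{k+1}\ge\frac{(\gamma\delta_k/U)^2}{4Ba^2(2X+3\delta_k)}\ge\frac2T\,\frac{\delta_k^2}{X+\delta_k}.
\]
The function $\psi(\delta)\eqdef X/\delta-\log\delta$ is convex, with $-\psi'(\delta)=(X+\delta)/\delta^2$. Hence $\psi(\delta_{k+1})-\psi(\delta_k)\ge2/T$, and summing gives
\[
X/\delta_k+\log(\delta_0/\delta_k)\ge2k/T .
\]
One of the two terms on the left is at least $k/T$. This is~\eqref{eq:free}.

If $\norm{x^{(k)}}_1\le X$ for all $k$, then $R_k\le a\norm{x^{(k)}-x_\gamma}_1\le2aX$. Lemma~\ref{lem:ascent} then gives $\delta_k-\delta_{k+1}\ge R_k^2/(12Ba^2X)\ge2\delta_k^2/(TX)$, so $\delta_k\le TX/(2k)$. The first entry of~\eqref{eq:free} thus suffices.

Finally, by Proposition~\ref{prop:mass} we may apply Proposition~\ref{prop:hit} with $M=X$, $\lambda=\chi$ and $s=\brho/2$. As $\chi\le X/\brho$, it gives~\eqref{eq:entry} with $k_1$ in place of $k_0$. The proof of Theorem~\ref{thm:main} then applies unchanged.
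\end{proof}

\section{Bias and runtime}\label{app:runtime}

The first assertion below is the usual bias estimate; see~\citet[Lemma~B.1]{peyre}.

\begin{lemma}[Bounds uniform in $\gamma$]\label{lem:bias}
Let $C\ge0$, let $x_0^\star$ solve the linear program, and put $H\eqdef\KL{x_0^\star}{z}$. Then
\[
F_0^\star\le F_\gamma^\star\le F_0^\star+\gamma H,\qquad \Delta_0\le F_\gamma^\star,\qquad \norm{x_\gamma}_1\le H+2\norm{z}_1 .
\]
\end{lemma}

\begin{proof}
Optimality of $x_0^\star$ and of $x_\gamma$ gives $F_0^\star+\gamma\KL{x_\gamma}{z}\le F_\gamma^\star\le F_0^\star+\gamma H$. This proves the first assertion and shows that $\KL{x_\gamma}{z}\le H$. Since $C\ge0$, we have $x(0)\le z$ and so $F_\gamma(0)\ge0$, which proves the second. Expanding $\KL{x_\gamma}{ez}\ge0$ gives $\norm{x_\gamma}_1\le\KL{x_\gamma}{z}+(e-1)\norm{z}_1$, which proves the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runtime}]
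By Lemma~\ref{lem:bias}, $X\ge\norm{x_\gamma}_1$, $\Delta_0\le F_0^\star+\epsilon$, and
\[
F_0^\star-\Delta_k\le F_\gamma(u^{(k)})\le F_0^\star+\epsilon .
\]
It remains to check that $\Delta_k\le\epsilon$. An integer satisfying the first bound is at least $k_0$, so $\Delta_k\le\gamma X/2=\epsilon/2$. The second bound reads $k\ge T\log(e+F_0^\star/\epsilon)$. It makes both entries of~\eqref{eq:free}, namely $\epsilon T/k$ and $\Delta_0e^{-k/T}$, at most $\epsilon$.
\end{proof}

\section{Proofs of the error bounds}\label{app:helpers}

Say that $w$ \emph{conforms} to $v$ if $w_iv_i>0$ whenever $w_i\ne0$. We use the following form of the decomposition theorem for polyhedra.

\begin{lemma}[Conforming decomposition]\label{lem:decomp}
Every $v\in\RR^d$ can be written as $v=\sum_l\alpha_lv^l+g$, where the sum is a finite convex combination, $Av^l=Av$, $Ag=0$, each $\supp v^l$ is independent, and $g$ and all $v^l$ conform to $v$.
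\end{lemma}

\begin{proof}
The case $v=0$ is trivial. Otherwise, delete the coordinates where $v$ vanishes and change the sign of those where it is negative. The vectors $w$ that conform to $v$ and satisfy $Aw=Av$ then form a nonempty polyhedron in standard form. Such a polyhedron is the convex hull of its vertices plus its recession cone, and its vertices have independent supports~\citep[Chapter~8]{schrijver}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Put $r\eqdef Ax-b$. We may assume $r\ne0$, and we set $t\eqdef R/\brho\in(0,1/2]$. Decompose $x=\sum_l\alpha_lx^l+g$ by Lemma~\ref{lem:decomp}. Here $x^l\ge0$ and $g\ge0$.

\emph{Moving one vertex.} Fix $l$ and let $S\eqdef\supp x^l$. The point $Ax=Ax^l$ belongs to $K_S$ and lies at distance $R<\rho$ from $b$. By the definition of $\rho$, this forces $b\in K_S$. Thus $b=Ay^l$ for some $y^l\ge0$ supported in $S$, and by the definition of $\chi$,
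\begin{equation}\label{eq:close}
\norm{x^l-y^l}_1\le\chi R .
\end{equation}
Consider the line $w(s)\eqdef y^l+s(x^l-y^l)$, which satisfies $Aw(s)=b+sr$. We claim that
\begin{equation}\label{eq:wall}
w(s)\ge0,\quad w(s)_i=0,\quad y^l_i>0\qquad\Longrightarrow\qquad|s|\ge1/t .
\end{equation}
Indeed, the first two conditions give $b+sr\in K_{S\setminus\{i\}}$. As $S$ is independent, $y^l$ is the only solution of $Ay=b$ supported in $S$, so the third gives $b\notin K_{S\setminus\{i\}}$. Hence $|s|R\ge\rho\ge\brho$.

The set $I\eqdef\{s:w(s)\ge0\}$ is a closed interval containing $[0,1]$. If it has a finite right endpoint, some coordinate $i$ with $y^l_i>x^l_i\ge0$ vanishes there, and by~\eqref{eq:wall} that endpoint is at least $1/t$. So $w(1/t)\ge0$, which means
\begin{equation}\label{eq:dom}
(1-t)\,y^l\le x^l .
\end{equation}

\emph{Averaging.} Let $y\eqdef\sum_l\alpha_ly^l+g$, which belongs to $\Cc$. From~\eqref{eq:close} and~\eqref{eq:dom} we get $\norm{y-x}_1\le\chi R$ and $(1-t)y\le x$. In particular $0\le y\le2x$, so $|y-x|\le x$. The inequality $\log s\le s-1$ now gives
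\begin{equation}\label{eq:chisq}
\KL{y}{x}\le\sum_i\frac{(y_i-x_i)^2}{x_i}\le\norm{y-x}_1\le\min\{\chi R,\norm{x}_1\}.
\end{equation}

\emph{The nondegenerate case.} Now $\supp y^l$ has $\rank A$ elements, so it equals $S$. If $I$ has a finite left endpoint, some coordinate $i\in S$ vanishes there, and $y^l_i>0$. By~\eqref{eq:wall}, $w(-1/t)\ge0$, that is, $x^l\le(1+t)y^l$. Averaging gives $(1-t)y\le x\le(1+t)y$, hence $|y-x|\le2tx$. The sum in~\eqref{eq:chisq} is then at most $2t\norm{y-x}_1\le2\chi R^2/\brho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Apply Lemma~\ref{lem:decomp} to $v\eqdef x(u)-x_\gamma$. The vector $h\eqdef A^\top(u-u_\gamma)=\gamma\log(x(u)/x_\gamma)$ has the same signs as $v$, so $g_ih_i>0$ whenever $g_i\ne0$. On the other hand, $\dotp{g}{h}=\dotp{Ag}{u-u_\gamma}=0$. Hence $g=0$, and $\norm{v}_1\le\sum_l\alpha_l\norm{v^l}_1\le\chi\norm{Av}_1$.
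\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
Suppose that $R_k>s$ for $0\le k<n$. Put $t_k\eqdef\Delta_k/U$, so that $t_k\le R_k$. The function $w(t)\eqdef M/t^2+2\lambda/t$ is decreasing. For $k<n$, Lemma~\ref{lem:ascent} and $1/a\le\lambda$ give
\[
\frac{\gamma}{4Ba^2U}\le(t_k-t_{k+1})\,w(R_k)\le\int_{t_{k+1}}^{t_k}w(\max\{s,t\})\,dt .
\]
Summing over $k<n$,
\[
\frac{n\gamma}{4Ba^2U}\le s\,w(s)+\int_s^{\max\{s,t_0\}}w(t)\,dt\le\frac{2M}{s}+2\lambda+2\lambda\log_+\frac{t_0}{s}.
\]
So a first index $n$ with $R_n\le s$ exists and obeys the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
Let $v\ne0$ have independent support $S$. Choose a set $I$ of rows such that $A_{I,S}$ is invertible. By Cramer's rule, the entries of its inverse are at most $\Theta$ in absolute value. Hence $\norm{v}_1\le|S|\,\Theta\norm{Av}_1$, which bounds $\chi$.

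Now let $b\notin K_S$, and let $A_S$ consist of the columns indexed by $S$. Linear programming duality gives
\[
\dist_{\ell^1}(b,K_S)=\max\{\dotp{w}{b}:\ A_S^\top w\le0,\ \norm{w}_\infty\le1\}.
\]
The maximum is attained at a vertex $w$. This vertex solves an invertible system with integer right side, whose rows come from $A^\top$ and from the identity matrix. The absolute value $\vartheta$ of its determinant is an integer in $[1,\Theta]$, and $\vartheta w$ is an integer vector. The distance is therefore a positive integer multiple of $1/(N\vartheta)$.
\end{proof}

\section{Examples for sharpness}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take $2\times2$ matrices, with $\Cc_1$ and $\Cc_2$ requiring unit row sums and unit column sums. Let $z$ be the all-ones matrix, let $C_{21}=1$, and let the other costs be zero. All entries of all iterates are at most one. Each projection replaces $x_{12}$ by $x_{12}/(x_{12}+x_{11})$ or by $x_{12}/(x_{12}+x_{22})$, so it raises $1/x_{12}$ by at most one. Hence $t\eqdef x^{(k)}_{12}\ge1/(2k+1)\ge1/(3k)$ for $k\ge1$.

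Both off-diagonal entries of $x_\gamma$ equal some $s$. Scaling preserves the cross ratio, so $s^2/(1-s)^2=e^{-1/\gamma}$. In the stated range of $k$ this gives $s\le e^{-1/(2\gamma)}\le t/4$. By~\eqref{eq:gap},
\[
\Delta_k/\gamma\ge s\log(s/t)-s+t\ge\tfrac14(3-\log4)\,t\ge t/3\ge1/(9k).
\]

(ii) This is Lemma~\ref{lem:drift} below with $\ell=2$ and $\eta=1/4$.

(iii) Take $C=0$, $\gamma=1$, $z=(6,1,\theta)$ and
\[
\Cc_1=\{\theta x_1-\theta x_2+x_3=\theta\},\qquad\Cc_2=\{x_1=1,\ x_3=\theta\}.
\]
Then $a=2$, $x_\gamma=(1,1,\theta)$, $u_\gamma=(0;-\log6,0)$ and $\Delta_0=5-\log6$. A sweep maps $(x_1,x_2,\theta)$ to $(1,x_2e^{-s},\theta)$, where $s$ solves
\[
x_1e^s-x_2e^{-s}+e^{s/\theta}=1 .
\]
The left side increases with $s$. Write $y_k\eqdef x^{(k)}_2$. For $(x_1,x_2)=(6,1)$, the left side exceeds $1$ at $e^{-s}=2$ and is below $1$ at $e^{-s}=3$. Thus $y_1\in(2,3)$.

If $k\ge1$ and $y_k\in(1,3)$, the left side is below $1$ at $s=0$, so $s>0$. Then $y_k>y_{k+1}=e^s+e^{s/\theta}-1>e^{s/\theta}>1$. It follows that $y_{k+1}\in(1,3)$ and $s\le\theta\log3$. For $1\le k\le1/(4\theta)$ we obtain $y_k\ge2\cdot3^{-1/4}>3/2$, and so $\Delta_k=y_k-1-\log y_k>0.09$.
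\end{proof}

\section{Proofs for flow-Sinkhorn}\label{app:flow}

Here $a=B=2$. Adding a positive constant to every arc of a feasible flow gives a positive feasible point, so the general results apply. Write $u=(v,\omega)$, with $v$ indexed by vertices and $\omega$ by arcs. Then $x(u)=(f,g)$ with
\[
f_{ij}=\tfrac1p\,e^{(v_i+\omega_{ij}-W_{ij})/\gamma},\qquad g_{ij}=\tfrac1p\,e^{(-v_j-\omega_{ij}-W_{ij})/\gamma}.
\]
The condition $f=g$ means $\omega_{ij}=-(v_i+v_j)/2$. It holds at every $u^{(k)}$, including $u^{(0)}$, and at every maximizer. At such points,
\begin{equation}\label{eq:reduced}
f_{ij}=f_{ij}(v)\eqdef\frac1p\exp\Bigl(\frac{(v_i-v_j)/2-W_{ij}}{\gamma}\Bigr),\qquad
F_\gamma(u)=G(v)\eqdef\dotp{q}{v}+2\gamma-2\gamma\sum_{(i,j)\in E}f_{ij}(v).
\end{equation}
A sweep acts by $v^{(k+1)}=\Psi(v^{(k)})$, where $\Psi(v)_i$ is the unique solution $t$ of
\begin{equation}\label{eq:sinh}
\frac2p\sum_{j:(i,j)\in E}e^{-W_{ij}/\gamma}\sinh\Bigl(\frac{t-(v_i+v_j)/2}{\gamma}\Bigr)=q_i .
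\end{equation}
This is a quadratic equation in $e^{t/\gamma}$, so a sweep costs $O(p)$ operations. Its left side increases with $t$ and does not increase with any entry of $v$. Hence $\Psi$ is order preserving, and clearly $\Psi(v+c\ones)=\Psi(v)+c\ones$. These two properties make $\Psi$ non-expansive in $\ell^\infty$~\citep{crandall}. This way of confining the iterates is that of~\citet{peyre}.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Note that $D\ge1$ and $\log(1+p)\ge1$.

\emph{Bias.} Routing an optimal coupling along shortest paths gives an optimal flow $f^0$ with entries at most $1$ and $\norm{f^0}_1\le\Wone\le D$. For $x_0^\star=(f^0,f^0)$ we get $H\le2(D\log p+1)\le4D\log(1+p)$. Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:flowbias}
2\Wone\le F_\gamma^\star\le2\Wone+\epsilon\le3D,\qquad\Delta_0\le3D .
\end{equation}
It is therefore enough to reach $\Delta_k\le2\epsilon$.

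\emph{Dual radius.} Let $v^\star$ be the vertex part of a maximizer and let $f^\star\eqdef f(v^\star)$. Take an arc $(i,j)$ with $v_i^\star>v_j^\star$, and sum the constraints over $Q\eqdef\{l:v_l^\star\ge v_i^\star\}$:
\[
\sum_{(l,l')\in E,\ l\in Q,\ l'\notin Q}(f^\star_{ll'}-f^\star_{l'l})=\sum_{l\in Q}q_l\le1 .
\]
By~\eqref{eq:reduced}, each term on the left is nonnegative and $f^\star_{ji}\le1/p$. Thus $f^\star_{ij}\le1+1/p$, which means
\[
v_i^\star-v_j^\star\le2W_{ij}+2\gamma\log(1+p)\le4W_{ij}.
\]
Summing along shortest paths gives $\max v^\star-\min v^\star\le4D$. Adding a constant to $v^\star$ leaves $G$ unchanged, so we may assume $\norm{v^\star}_\infty\le2D$. Since $\Psi(v^\star)=v^\star$ and $v^{(0)}=0$, non-expansiveness gives $\norm{v^{(k)}-v^\star}_\infty\le2D$ and $\norm{v^{(k)}}_\infty\le4D$. The second block of $r^{(k)}$ vanishes, so~\eqref{eq:concave} gives $\Delta_k\le2DR_k$.

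\emph{Mass.} All costs are at least one. By~\eqref{eq:identity} with $y=x^{(k)}$,
\begin{equation}\label{eq:flowmass}
\norm{x^{(k)}}_1\le J_\gamma(x^{(k)})=F_\gamma(u^{(k)})+\dotp{u^{(k)}}{r^{(k)}}\le3D+4DR_k .
\end{equation}

\emph{Number of sweeps.} Let $N_\epsilon\eqdef\min\{N,D/\epsilon\}\ge1$. Apply Proposition~\ref{prop:hit} with $M=3D$, $\lambda=4D$, $U=2D$ and $s=1/(2N_\epsilon)$. Using $1+\log(3N_\epsilon)\le2.1N_\epsilon$, we find that $R_k\le s$ for some
\[
k\le\frac{128D}{\gamma}\bigl(6DN_\epsilon+8.4DN_\epsilon\bigr)\le8000\,\frac{D^3\log(1+p)}{\epsilon}\,N_\epsilon .
\]
If $N_\epsilon=D/\epsilon$, then $\Delta_k\le2Ds=\epsilon$. Otherwise $s=1/(2N)$. After the rows of $A_2$ are negated, $A$ is the incidence matrix of a directed graph, so it is totally unimodular. Proposition~\ref{prop:integer} gives $\rho\ge1/N$. By~\eqref{eq:gap}, Proposition~\ref{prop:error} and~\eqref{eq:flowmass},
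\[
\Delta_k\le\gamma\norm{x^{(k)}}_1\le5D\gamma\le2\epsilon .
\]
In both cases the bound persists at later sweeps, because the gap is nonincreasing.
\end{proof}

\paragraph{A slow instance.}
Let $\ell\ge2$ and $0<\eta\le1/4$. Take the path on $\{-2\ell,\dots,2\ell\}$ with unit lengths, so that $p=8\ell$. Put $\mu_{2\ell}=1/2$, $\mu_{-\ell}=1/2-\eta$ and $\mu_0=\eta$, with all other entries zero, and let $\nu_i\eqdef\mu_{-i}$. Call the $2\ell$ edges between $-\ell$ and $\ell$ \emph{inner}, and the other $2\ell$ edges \emph{outer}. Every feasible flow has net value $f_{i,i-1}-f_{i-1,i}$ equal to $\eta$ on inner edges and to $1/2$ on outer edges.

\begin{lemma}[Slow drift]\label{lem:drift}
On this instance, for every $\gamma>0$ and $k\le\ell^2/(8\gamma\eta)$, one has $\Delta_k\ge2\eta\ell-\gamma$.
\end{lemma}

\begin{proof}
\emph{A barrier.} Set $\bar v_i=0$ for $i\le\ell$. Define $\bar v_{\ell+1},\dots,\bar v_{2\ell}$ successively by
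\[
f_{i,i-1}(\bar v)-f_{i-1,i}(\bar v)=\frac12-\eta+\frac{\eta\,(i-\ell)}{\ell+1},\qquad\ell<i\le2\ell .
\]
The left side is a positive multiple of $\sinh((\bar v_i-\bar v_{i-1})/(2\gamma))$, and the right side is at least $1/4$. So $\bar v$ is well defined and nonnegative.

Let $O_i\eqdef\sum_jf_{ij}(\bar v)$ and $I_i\eqdef\sum_jf_{ji}(\bar v)$. By~\eqref{eq:sinh}, $\Psi(\bar v)_i=\bar v_i+\gamma\tau_i$, where $e^{\tau_i}O_i-e^{-\tau_i}I_i=q_i$. For $1\le i<\ell$ we have $O_i=I_i$ and $q_i=0$, so $\tau_i=0$. For $\ell\le i\le2\ell$, recalling that $q_\ell=\eta-1/2$ and $q_{2\ell}=1/2$, the construction gives
\[
q_i-(O_i-I_i)=\frac{\eta}{\ell+1},\qquad O_i+I_i\ge\frac14 .
\]
Hence $\tau_i>0$ and
\[
\tfrac14(1-e^{-\tau_i})\le(e^{\tau_i}-1)O_i+(1-e^{-\tau_i})I_i\le\eta/\ell .
\]
Since $4\eta/\ell\le1/2$ and $-\log(1-s)\le2s$ on $[0,1/2]$, we get $\tau_i\le8\eta/\ell$. Thus $\Psi(\bar v)_i\le\bar v_i+8\gamma\eta/\ell$ for all $i\ge1$.

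\emph{Comparison.} The vector $q$ is odd under $i\mapsto-i$. By~\eqref{eq:sinh}, so is every $v^{(k)}$, and in particular $v^{(k)}_0=0$. For $i\ge1$, the value $\Psi(v)_i$ depends only on the entries $v_j$ with $j\ge0$. Since $\Psi$ preserves order and commutes with constants, induction on $k$ gives
\[
v^{(k)}_i\le\bar v_i+8\gamma\eta k/\ell\qquad\text{for all }i\ge0 .
\]
For $k\le\ell^2/(8\gamma\eta)$ this implies $v^{(k)}_\ell\le\ell$.

\emph{A better potential.} Let $v'_i\eqdef2i$ for $|i|\le\ell$, and let $v'$ have the same increments as $v^{(k)}$ on outer edges. Then
\[
\dotp{q}{v'-v^{(k)}}=2\eta\,(2\ell-v^{(k)}_\ell)\ge2\eta\ell .
\]
The flows $f(v')$ and $f(v^{(k)})$ agree on outer arcs, and $f(v')\le1/p$ on each of the $4\ell=p/2$ inner arcs. By~\eqref{eq:reduced}, $\Delta_k\ge G(v')-G(v^{(k)})\ge2\eta\ell-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flowlower}]
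Use the instance above with $\eta\eqdef\lceil4\epsilon N/\ell\rceil/N$. The entries of $\mu$ and $\nu$ are multiples of $1/N$, and
\[
4\epsilon/\ell\le\eta\le\max\{1/N,\ 8\epsilon/\ell\}\le1/4 .
\]
Suppose that $|\West_k-\Wone|\le\epsilon$ for all $k\ge k_\epsilon$. By Theorem~\ref{thm:main}, $\West_k\to F_\gamma^\star/2$, so $F_\gamma^\star/2\le\Wone+\epsilon$.

The regularized optimal flow $f^\star$ is at least $1/2$ on $2\ell$ arcs. The function $s\mapsto s\log(ps)-s+1/p$ is nonnegative, and it increases for $s\ge1/p$. Therefore
\[
\epsilon\ge F_\gamma^\star/2-\Wone\ge\gamma\,\KL{f^\star}{\ones/p}\ge\gamma\ell\,(\log(4\ell)-1)\ge\gamma\ell\log\ell .
\]
In particular $\gamma\le\epsilon$. For $k\le\ell^2/(8\gamma\eta)$, Lemma~\ref{lem:drift} gives $\Delta_k\ge7\epsilon$, and so
\[
\West_k=(F_\gamma^\star-\Delta_k)/2\le\Wone-5\epsilon/2 .
\]
It follows that
\[
k_\epsilon>\frac{\ell^2}{8\gamma\eta}\ge\frac{\ell^3\log\ell}{8\epsilon}\,\min\Bigl\{N,\frac{\ell}{8\epsilon}\Bigr\}.\qedhere
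\]
\end{proof}

\end{document}
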